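# An $O(\varepsilon^{-11/6})$ Riemannian Momentum Descent Ascent Algorithm for Fair Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fair principal component analysis (FPCA) is an instance of non-convex linear minimax optimization over a Riemannian manifold. Xu, Jiang, Pu, Liu, and So showed that an $\varepsilon$-stationary point of such a problem can be found in $O(\varepsilon^{-3})$ iterations. Accelerated Euclidean methods need $O(\varepsilon^{-5/2})$ iterations, and prox-linear methods, which use a full Jacobian at every step, need $O(\varepsilon^{-2})$. We propose a deterministic Riemannian momentum descent ascent (RMDA) algorithm that needs $O(\varepsilon^{-11/6})$ iterations, only $O(\varepsilon^{-5/3})$ of which evaluate a Jacobian. The bound holds for every compact convex dual set and has no explicit dependence on either dimension. It requires second derivatives that are Hölder continuous with exponent $1/2$. FPCA always meets this requirement, and its number of groups $n$ enters the iteration bound only through $(\log n)^{1/6}$. We also show that, in this smoothness class, no deterministic first-order method has an exponent smaller than $11/6$.

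## 1. Introduction

A subspace that describes a population well on average can describe one of its groups poorly. FPCA addresses this by maximizing the variance retained for the worst-served group [2, 3]. The problem is NP-hard in general [3], so large-scale methods look for stationary points. Xu et al. [1] treated FPCA as a non-convex linear minimax problem over a manifold. They proved that their alternating Riemannian/projected gradient descent ascent (ARPGDA) algorithm reaches an $\varepsilon$-stationary point in $O(\varepsilon^{-3})$ iterations.

Two families of methods give the best guarantees that we know of. The first consists of descent ascent methods. On manifolds, later algorithms cover more general objectives and stationarity measures but retain the exponent $3$ [4, 5, 6]. In Euclidean space, acceleration lowers the exponent to $5/2$ [7, 8, 9, 10]. This is optimal for the normal-cone form of game stationarity when only the gradient is Lipschitz [9]. The exponent $2$ is attainable for a finite maximum under strict complementarity [13].

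The second family consists of prox-linear methods [11, 12]. These need $O(\varepsilon^{-2})$ iterations, each of which evaluates a Jacobian and solves a convex subproblem. Under the assumptions of [1], the exponent $2$ cannot be beaten, because smooth non-convex minimization is a special case [14].

FPCA is smoother than those assumptions require. For a single smooth function, second-order smoothness permits first-order rates faster than $\varepsilon^{-2}$ [15, 16, 17, 18]. These results do not transfer directly, since the value function of a minimax problem is non-smooth and the derivatives of its smooth approximations grow as $\varepsilon\to0$. We overcome this difficulty and obtain the following results.

- RMDA finds an $\varepsilon$-stationary point, in the sense of [1], within $O(\varepsilon^{-11/6})$ iterations. It needs no constraint qualification, strict complementarity, or restriction on the dual set. Its output has an objective value at most $\varepsilon$ above the initial one.
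- An iteration solves a convex subproblem that does not access the data. Even when this work is counted, the running time on FPCA has a smaller exponent than $5/2$.
- For Hölder exponents $\nu\le1/2$, the iteration bound has the optimal order in $\varepsilon$. In this range, the inner maximization does not increase the order of the evaluation complexity.

The closest algorithmic work is the heavy-ball method of Marumo and Takeda [17] for smooth minimization; see also Li and Lin [16]. From it we take undamped momentum, restarts, and averaging. We work in tangent spaces as in [18] and smooth the maximum as in [19]. We add two ingredients. A midpoint treatment of the dual term preserves the energy estimate without any bound on the higher derivatives of that term. A doubled dual response forces either progress or small movement of the dual iterates.

## 2. FPCA and Minimax Reformulation

Let $X_i\in\mathbb R^{d\times n_i}$ contain the samples of group $i$, for $i=1,\dots,n$. Put $N=\sum_i n_i$ and $A_i=X_iX_i^T$. With $\mathcal S=\{U\in\mathbb R^{d\times r}:U^TU=I_r\}$, the FPCA problem is
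$$
\max_{U\in\mathcal S}\ \min_{1\le i\le n}\ \langle A_i,UU^T\rangle. \tag{1}
$$
Following [1], we study the general problem
$$
\min_{U\in\mathcal M}\ \Phi(U),\qquad \Phi(U):=\max_{y\in\mathcal Y}f(U,y),\qquad f(U,y)=\langle c(U),y\rangle, \tag{2}
$$
where $\mathcal M$ is a Riemannian submanifold, $c:\mathcal M\to\mathbb R^n$, and $\mathcal Y\subset\mathbb R^n$ is non-empty, compact, and convex. Problem (1) corresponds to $\mathcal M=\mathcal S$, $c_i(U)=-\langle A_i,UU^T\rangle$, and $\mathcal Y$ equal to the probability simplex.

Write $J=\mathrm Dc(U)$ for the Jacobian, so that $\operatorname{grad}_Uf(U,y)=J^*y$ and $\nabla_yf(U,y)=c(U)$. In general, $J$ can be formed from $n$ gradient evaluations. For FPCA its rows are $-2(X_i-UU^TX_i)X_i^TU$. Together they cost $O(Nrd)$ operations, no more than one ARPGDA iteration.

## 3. Proposed RMDA Algorithm

We first describe the algorithm and then bound its number of iterations.

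### 3.1. Proposed Algorithm

Let $\mathcal R$ be a retraction on $\mathcal M$. We write $\|\cdot\|$ for tangent-space norms and their operator norms. Fix a norm $|\cdot|$ on $\mathbb R^n$ and a continuous function $\omega:\mathcal Y\to[0,\Omega]$, with $\Omega>0$, that is $1$-strongly convex in this norm. For $\lambda>0$, define
$$
h(z)=\max_{w\in\mathcal Y}\{\langle z,w\rangle-\lambda\omega(w)\},\qquad \Psi(U)=h(c(U)),
$$
and let $\pi(z)$ be the unique maximizer. Then $h$ is convex, $\nabla h=\pi$, and
$$
\Phi-\lambda\Omega\le\Psi\le\Phi. \tag{3}
$$
One can always use the Euclidean norm and $\omega(w)=|w|^2/2$, in which case $\pi(z)$ is the projection of $z/\lambda$ onto $\mathcal Y$. On the simplex we use the $\ell_1$ norm and $\omega(w)=\log n+\sum_iw_i\log w_i$. Then $\Omega=\log n$ and $\pi(z)_i\propto e^{z_i/\lambda}$.

RMDA proceeds in epochs. An epoch fixes a point $U$, together with $c=c(U)$, $J=\mathrm Dc(U)$, and $y=\pi(c)$. For $x\in T_U\mathcal M$, put
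$$
\varphi(x)=f(\mathcal R_U(x),y),\qquad
G(x)=\tfrac12\big[h(c+2Jx)-h(c)\big]-\langle y,Jx\rangle,\qquad
w(x)=\pi(c+2Jx). \tag{4}
$$
The function $G$ is convex, with $G(0)=0$ and $\nabla G(x)=J^*(w(x)-y)$. An ordinary linearization would use $c+Jx$. The factor $2$ in (4) produces the negative term in Lemma 1 below.

Given a position $x_k$ and a velocity $v_k$, we approximately solve
$$
\min_{\|v\|\le\eta}\ \frac{L_1}{2}\|v-v_k\|^2+\langle\nabla\varphi(x_k),v\rangle+2G(x_k+v/2), \tag{5}
$$
where $L_1$ is the constant in Assumption 1 below. Precisely, we find $v_{k+1}$ with $\|v_{k+1}\|\le\eta$, and a number $\tau_k\ge0$ that vanishes if $\|v_{k+1}\|<\eta$, such that
$$
e_k:=L_1(v_{k+1}-v_k)+\nabla\varphi(x_k)+\nabla G(x_k+v_{k+1}/2)+\tau_kv_{k+1}
\quad\text{satisfies}\quad \|e_k\|\le\frac{\varepsilon}{192}. \tag{6}
$$
We then set
$$
m_{k+1}=x_k+v_{k+1}/2,\qquad x_{k+1}=x_k+v_{k+1},\qquad w_{k+1}=w(m_{k+1}). \tag{7}
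$$

**Algorithm 1: RMDA for Problem (2)**

- **Step 1.** Input $U_0,\varepsilon,\lambda,\eta,\theta,K$. Set $U=U_0$.
- **Step 2.** Begin an epoch: compute $c,J,y$ at $U$, and set $x_0=v_0=m_0=0$ and $k=0$.
- **Step 3.** Compute $v_{k+1},m_{k+1},x_{k+1},w_{k+1}$ by (6) and (7).
- **Step 4.** If $\Psi(\mathcal R_U(m_{k+1}))\le\Psi(U)-\theta$, replace $U$ by $\mathcal R_U(m_{k+1})$ and go to Step 2. Otherwise, if $k<K$, increase $k$ by one and go to Step 3.
- **Step 5.** Put $p_0=p_K=1/(2K)$ and $p_k=1/K$ for $0<k<K$. Return $(\bar U,\bar w)$, where
$$
\bar x=\sum_{k=0}^Kp_kx_k,\qquad \bar U=\mathcal R_U(\bar x),\qquad \bar w=\sum_{k=0}^Kp_kw_{k+1}.
$$

An *iteration* is one execution of Steps 3 and 4. It evaluates $\operatorname{grad}_Uf$ once, to obtain
$$
\nabla\varphi(x_k)=\mathrm D\mathcal R_U(x_k)^*\operatorname{grad}_Uf(\mathcal R_U(x_k),y),
$$
and it evaluates $\nabla_yf=c$ once, for the test in Step 4. Subproblem (5) uses only stored quantities. No second derivative is evaluated.

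### 3.2. Iteration Complexity

We use the stationarity measure of [1].

**Definition 1.** A pair $(U,y)\in\mathcal M\times\mathcal Y$ is an $\varepsilon$-stationary point of (2) if
$$
\|\operatorname{grad}_Uf(U,y)\|\le\varepsilon
\quad\text{and}\quad
\max_{w\in\mathcal Y}\langle\nabla_yf(U,y),w-y\rangle\le\varepsilon.
$$
By linearity, the second quantity equals $\Phi(U)-f(U,y)$.

**Assumption 1.** We have $\Phi(U_0)-\inf\Phi\le\Gamma<\infty$. There are $\nu\in(0,1]$ and positive constants $\rho_0,L_1,L_2,H$ with the following property. For every $U\in\mathcal M$, the pullback $\hat f(x,y)=f(\mathcal R_U(x),y)$ is twice continuously differentiable in $x$. For $\|x\|,\|x'\|\le\rho_0$ and $y,y'\in\mathcal Y$, its derivatives in $x$ satisfy
$$
\|\nabla^2\hat f(x,y)\|\le L_1, \tag{8a}
$$
$$
\|\nabla^j\hat f(x,y)-\nabla^j\hat f(x,y')\|\le L_2|y-y'|\qquad(j=1,2), \tag{8b}
$$
$$
\|\nabla^2\hat f(x,y)-\nabla^2\hat f(x',y)\|\le H\|x-x'\|^\nu, \tag{8c}
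$$
and all singular values of $\mathrm D\mathcal R_U(x)$ are at least $1/2$.

This asks for more smoothness than the assumption in [1]. By compactness, it holds with $\nu=1$ whenever $\mathcal M$ is compact and $c$ and $\mathcal R$ are $C^3$.

To choose the parameters, put
$$
\bar\rho=\min\left\{\Big(\frac{\varepsilon}{24H}\Big)^{1/(1+\nu)},\ \Big(\frac{\varepsilon^2}{256L_2^2\Omega}\Big)^{1/3}\right\}.
$$
Since $\bar\rho$ has order $\varepsilon^\gamma$ for some $\gamma\in[2/3,1)$, every sufficiently small $\varepsilon$ satisfies
$$
\varepsilon\le\Gamma,\qquad \frac{\varepsilon}{3L_1}\le\bar\rho\le\min\Big\{1,\ \rho_0,\ \sqrt{\varepsilon/(2L_1)}\Big\}. \tag{9}
$$

**Theorem 1.** *Let Assumption 1 and (9) hold, and choose*
$$
\lambda=\frac{\varepsilon}{2\Omega},\qquad K=\Big\lfloor\sqrt{3L_1\bar\rho/\varepsilon}\Big\rfloor,\qquad \eta=\frac{K\varepsilon}{6L_1},\qquad \theta=\frac{L_1\eta^2}{8}.
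$$
*Then Algorithm 1 returns an $\varepsilon$-stationary point $(\bar U,\bar w)$ with $\Phi(\bar U)\le\Phi(U_0)+\varepsilon$. It uses $O(\Gamma/(\varepsilon\bar\rho))$ epochs and*
$$
O\!\left(\Gamma\sqrt{L_1}\,\Big[H^{\frac1{2+2\nu}}\,\varepsilon^{-\frac{4+3\nu}{2+2\nu}}+(L_2^2\Omega)^{1/6}\,\varepsilon^{-11/6}\Big]\right) \tag{10}
$$
*iterations, with absolute implied constants. In particular, for $\nu\ge1/2$ it uses $O(\varepsilon^{-11/6})$ iterations and $O(\varepsilon^{-5/3})$ Jacobians.*

If Jacobians must be assembled from the gradients used by ARPGDA, the total for $\nu\ge1/2$ is $O(\varepsilon^{-11/6}+n\varepsilon^{-5/3})$ gradient evaluations.

For the proof, let $\rho=2K\eta=K^2\varepsilon/(3L_1)$. By (9), $K\ge1$, so $\bar\rho/4\le\rho\le\bar\rho$. Consequently,
$$
\theta=\frac{\varepsilon\rho}{96},\qquad H\rho^{1+\nu}\le\frac{\varepsilon}{24},\qquad L_2\rho\sqrt{\Omega\rho}\le\frac{\varepsilon}{16}. \tag{11}
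$$
All points $x_k,m_k$ of an epoch have norm at most $(K+1)\eta\le\rho$. Within an epoch, define the model
$$
F(x)=\varphi(x)-\varphi(0)+G(x).
$$
The first lemma shows that $\Psi$ falls below this model when the dual response moves.

**Lemma 1.** *For $\|x\|\le\rho$,*
$$
\Psi(\mathcal R_U(x))-\Psi(U)\le F(x)-\frac{\lambda}{16}|w(x)-y|^2+\theta.
$$

*Proof.* Let $D(w)=h(c)-\langle c,w\rangle+\lambda\omega(w)$. This function is $\lambda$-strongly convex and attains its minimum $0$ on $\mathcal Y$ at $y$. Thus $D(w)\ge\frac\lambda2|w-y|^2$. Definition (4) can be written as
$$
G(x)=\max_{w\in\mathcal Y}\Big\{\langle w-y,Jx\rangle-\tfrac12D(w)\Big\}\ge0, \tag{12}
$$
and the maximizer is $w(x)$.

Fix $w\in\mathcal Y$, and put $a=|w-y|$ and $b=|w-w(x)|$. Taylor's formula for $\hat f(\cdot,w)-\hat f(\cdot,y)$ and (8b) give
$$
\begin{aligned}
\hat f(x,w)-\lambda\omega(w)-\Psi(U)&=\hat f(x,w)-\hat f(0,w)-D(w)\\
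&\le\varphi(x)-\varphi(0)+\langle w-y,Jx\rangle-D(w)+\tfrac12L_2a\rho^2.
\end{aligned}
$$
The objective in (12) is $(\lambda/2)$-strongly concave, so its value at $w$ is at most $G(x)-\lambda b^2/4$. The remaining half of $D(w)$ is at least $\lambda a^2/4$. Hence the right-hand side is at most
$$
F(x)-\frac\lambda4(a^2+b^2)+\frac12L_2a\rho^2
\le F(x)-\frac\lambda8(a^2+b^2)+\frac{L_2^2\rho^4}{2\lambda}.
$$
The triangle inequality gives $a^2+b^2\ge\frac12|w(x)-y|^2$. By (11), the last term equals $L_2^2\Omega\rho^4/\varepsilon\le\varepsilon\rho/256\le\theta$. Maximizing over $w$ proves the lemma. ∎

The second lemma is an energy estimate. It uses the convexity of $G$ but no bound on its curvature.

**Lemma 2.** *Every pair $(m_k,v_k)$ generated in an epoch satisfies*
$$
F(m_k)+\tfrac38L_1\|v_k\|^2\le\theta.
$$

*Proof.* We have $m_k=x_k-v_k/2$, so $m_{k+1}-m_k=(v_k+v_{k+1})/2$. Take the inner product of (6) with this vector.

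If $\tau_k>0$, then $\|v_{k+1}\|=\eta\ge\|v_k\|$. Thus $\tau_k\langle v_{k+1},v_k+v_{k+1}\rangle\ge0$ in all cases. Convexity gives $\langle\nabla G(m_{k+1}),m_{k+1}-m_k\rangle\ge G(m_{k+1})-G(m_k)$. Therefore
$$
\frac{L_1}2\big(\|v_{k+1}\|^2-\|v_k\|^2\big)+G(m_{k+1})-G(m_k)+\frac12\langle\nabla\varphi(x_k),v_k+v_{k+1}\rangle\le\frac{\varepsilon\eta}{192}. \tag{13}
$$

For $x$ and $x+u$ in the ball of radius $\rho$, Taylor's formula gives
$$
\begin{aligned}
&\varphi(x+u)-\tfrac12\langle u,\nabla^2\varphi(x+u)u\rangle-\varphi(x)-\langle\nabla\varphi(x),u\rangle\\
&\qquad=\int_0^1(1-t)\big\langle u,[\nabla^2\varphi(x+tu)-\nabla^2\varphi(x+u)]u\big\rangle\,dt.
\end{aligned}
$$
By (8c), the absolute value of this expression is at most $H\|u\|^{2+\nu}/2$. Put
$$
P_k=\varphi(m_k)-\tfrac18\langle v_k,\nabla^2\varphi(m_k)v_k\rangle.
$$
Apply the Taylor estimate at $x=x_k$ with $u=v_{k+1}/2$ and with $u=-v_k/2$. Subtracting the results yields
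$$
P_{k+1}-P_k\le\tfrac12\langle\nabla\varphi(x_k),v_k+v_{k+1}\rangle+\tfrac14H\eta^{2+\nu}. \tag{14}
$$

Combine (13) and (14), and sum over at most $K+1$ steps. Since $(K+1)\eta\le\rho$ and $\eta\le\rho/2$, (11) gives
$$
P_k-\varphi(0)+G(m_k)+\frac{L_1}2\|v_k\|^2\le\frac{\varepsilon\rho}{192}+\frac{H\rho^{2+\nu}}8\le\theta.
$$
Finally, (8a) implies $P_k\ge\varphi(m_k)-L_1\|v_k\|^2/8$. ∎

**Proof of Theorem 1.**

*Number of iterations.* Every epoch except the last decreases $\Psi$ by at least $\theta$. By (3), there are at most
$$
1+\frac{\Gamma+\varepsilon/2}{\theta}=O\Big(\frac{\Gamma}{\varepsilon\bar\rho}\Big)
$$
epochs. Each has at most $K+1\le2\sqrt{3L_1\bar\rho/\varepsilon}$ iterations. The product is $O(\Gamma\sqrt{L_1}\,\varepsilon^{-3/2}\bar\rho^{-1/2})$, which gives (10).

*The last epoch.* In this epoch the test in Step 4 always fails. For $1\le k\le K+1$, Lemmas 1 and 2 therefore give
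$$
-\theta<\Psi(\mathcal R_U(m_k))-\Psi(U)\le2\theta-\frac38L_1\|v_k\|^2-\frac\lambda{16}|w_k-y|^2.
$$
Since $3\theta=\frac38L_1\eta^2$ and $48\theta/\lambda=\Omega\rho$, we obtain
$$
\|v_k\|<\eta,\qquad |w_k-y|\le s:=\sqrt{\Omega\rho}. \tag{15}
$$
In particular, every $\tau_k$ vanishes and $|\bar w-y|\le s$. By (11), $L_2s\rho\le\varepsilon/16$.

*The Riemannian gradient.* Average (6) with the weights $p_k$. The velocity differences telescope:
$$
\sum_{k=0}^Kp_k(v_{k+1}-v_k)=\frac{v_{K+1}+v_K-v_1}{2K}.
$$
It follows that
$$
\Big\|\sum_{k=0}^Kp_k\nabla\varphi(x_k)+J^*(\bar w-y)\Big\|\le\frac{3L_1\eta}{2K}+\frac\varepsilon{192}=\frac\varepsilon4+\frac\varepsilon{192}. \tag{16}
$$
Expand each $\nabla\varphi(x_k)$ around $\bar x$. The linear terms average to zero, and $\|x_k-\bar x\|\le K\eta\le\rho$. Thus (8c) gives
$$
\Big\|\nabla\varphi(\bar x)-\sum_{k=0}^Kp_k\nabla\varphi(x_k)\Big\|\le H\rho^{1+\nu}\le\frac\varepsilon{24}. \tag{17}
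$$
The function $\hat f(\cdot,\bar w)-\varphi$ has gradient $J^*(\bar w-y)$ at $0$. By (8b), its Hessian has norm at most $L_2s$. Hence
$$
\|\nabla\hat f(\bar x,\bar w)-\nabla\varphi(\bar x)-J^*(\bar w-y)\|\le L_2s\rho\le\frac\varepsilon{16}. \tag{18}
$$
Adding (16)–(18) shows that $\|\nabla\hat f(\bar x,\bar w)\|\le\varepsilon/2$. The singular value bound on $\mathrm D\mathcal R_U(\bar x)$ now gives $\|\operatorname{grad}_Uf(\bar U,\bar w)\|\le\varepsilon$.

*The dual gap.* By (12), (8b), and (15),
$$
G(m_k)+\tfrac12D(w_k)=\langle w_k-y,Jm_k\rangle\le L_2s\rho\le\varepsilon/16.
$$
Both terms on the left are non-negative. The choice of weights ensures that $\bar x=K^{-1}\sum_{k=1}^Km_k$. Convexity therefore gives $G(\bar x)\le\varepsilon/16$ and $D(\bar w)\le\varepsilon/8$. Lemma 1 and (8b) give, respectively,
$$
\begin{aligned}
\Psi(\bar U)&\le\Psi(U)+\varphi(\bar x)-\varphi(0)+\varepsilon/16+\theta,\\
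f(\bar U,\bar w)&\ge f(U,\bar w)+\varphi(\bar x)-\varphi(0)-\varepsilon/16.
\end{aligned}
$$
Also, $\Psi(U)-f(U,\bar w)=D(\bar w)-\lambda\omega(\bar w)\le\varepsilon/8$. Using (3) and $\theta\le\varepsilon/96$, we conclude that
$$
\Phi(\bar U)-f(\bar U,\bar w)\le\frac\varepsilon2+\frac\varepsilon4+\theta\le\varepsilon.
$$

*The objective value.* The function $F+\frac{L_1}2\|\cdot\|^2$ is convex on the ball of radius $\rho$. Lemma 2 and (9) thus imply $F(\bar x)\le\theta+L_1\rho^2/2\le\theta+\varepsilon/4$. Since $\Psi(U)\le\Psi(U_0)\le\Phi(U_0)$, Lemma 1 and (3) give
$$
\Phi(\bar U)\le\Phi(U_0)+2\theta+\tfrac34\varepsilon\le\Phi(U_0)+\varepsilon.\qquad∎
$$

We next account for the work in subproblem (5). Strong concavity in (12) and (8b) give
$$
\tfrac\lambda2|w(x)-w(x')|^2\le\langle w(x)-w(x'),J(x-x')\rangle\le L_2|w(x)-w(x')|\,\|x-x'\|.
$$
Thus $\nabla G$ is $(2L_2^2/\lambda)$-Lipschitz. The objective of (5) is therefore $L_1$-strongly convex and $\ell$-smooth, where $\ell=L_1+L_2^2/\lambda$.

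For such a function on a ball of radius $\eta$, accelerated projected gradient descent comes within distance $\delta$ of the minimizer in $O\big(\sqrt{\ell/L_1}\log(2+\ell\eta/(L_1\delta))\big)$ steps [20]. One further projected gradient step has optimality residual at most $4\ell\delta$. Taking $\delta=\varepsilon/(768\ell)$ ensures (6). Each iteration consequently needs $O(\varepsilon^{-1/2}\log(1/\varepsilon))$ evaluations of $\pi$ and products with the stored $J$ and $J^*$.

**Corollary 1.** *Consider (1) with $n\ge2$, and let $\Lambda=\max_i\|A_i\|_F$. There is an absolute constant $c_0>0$ such that, for $\varepsilon\le\min\{\Gamma,c_0\Lambda/\log n\}$, RMDA with the polar retraction and the entropy regularizer returns an $\varepsilon$-stationary point within*
$$
O\big(\Gamma\Lambda^{5/6}(\log n)^{1/6}\varepsilon^{-11/6}\big)
$$
*iterations. For fixed $\Gamma$ and $\Lambda$, its total number of arithmetic operations is, up to logarithmic factors,*
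$$
O\big((Nrd+r^2d)\,\varepsilon^{-11/6}+nrd\,\varepsilon^{-7/3}\big).
$$

*Proof.* The polar retraction is $\mathcal R_U(x)=(U+x)(I+x^Tx)^{-1/2}$. Expand the inverse square root in its binomial series, and use the submultiplicativity of the Frobenius norm and $\|U\|_{\rm op}=1$. This bounds the first three derivatives of $\mathcal R_U$ by absolute constants on $\|x\|_F\le1/2$. Since $\mathrm D\mathcal R_U(0)$ is the identity, the singular value condition holds for an absolute radius $\rho_0$.

On $\mathcal S$, the Euclidean gradient and Hessian of $c_i$ have norm at most $2\Lambda$, and its third derivative vanishes. By the chain rule, the first three derivatives of $c_i\circ\mathcal R_U$ have norm at most $C\Lambda$ for an absolute constant $C$. Hence (8a)–(8c) hold in the $\ell_1$ norm with $\nu=1$ and $L_1=L_2=H=C\Lambda$.

For small $c_0$, condition (9) holds and the second term of (10) dominates. Each evaluation of $c$, $J$, or $\nabla\varphi$ costs $O(Nrd+r^2d)$. Each inner step for (5) costs $O(nrd)$. ∎

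The first term in the running time dominates when the average group size $N/n$ is at least $\varepsilon^{-1/2}$. For comparison, the guarantee in [1] is $O(\varepsilon^{-3})$ iterations, each costing $O(Nrd+r^2d+n\log n)$.

## 4. Lower Bound

We now show that the first term of (10) is necessary. The proof uses the chain and resisting-oracle techniques of [14]. Block constructions and the exponent $7/4$ for $\nu=1$ are due to recent work; see [21] and [22, Proposition 3]. We claim no novelty for that case, and give a complete argument that covers all Hölder exponents.

**Theorem 2.** *Fix $\nu\in(0,1]$ and $L_1,H,\Gamma>0$. For all sufficiently small $\varepsilon$, every deterministic algorithm that accesses (2) through evaluations of $c$ and its Jacobian needs at least*
$$
c_1\,\Gamma\sqrt{L_1}\,H^{\frac1{2+2\nu}}\,\varepsilon^{-\frac{4+3\nu}{2+2\nu}}
$$
*evaluations to find an $\varepsilon$-stationary point of some instance satisfying Assumption 1. Here $c_1>0$ is absolute. The instance has Euclidean $\mathcal M$, $\mathcal R_U(x)=U+x$, and $\mathcal Y=\{1\}$.*

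*Proof.* Choose smooth, non-negative, non-decreasing functions $\alpha,\beta$ whose derivatives have compact support. Require $\alpha=0$ on $(-\infty,0]$, $\alpha=1$ on $[1,\infty)$, and $\beta'\ge1$ on $[-2,2]$. Define
$$
\psi(t,s)=\alpha(-t)\beta(-s)-\alpha(t)\beta(s).
$$
Both partial derivatives of $\psi$ are non-positive, and both vanish at $t=0$. Moreover, $\partial_s\psi\le-1$ when $|t|\ge1$ and $|s|\le2$. Let $C$ bound $\psi$ and its derivatives up to order three.

For integers $q,T\ge1$, split $z\in\mathbb R^{3qT}$ into $T$ blocks of length $3q$. Put $t_0=1$ and
$$
s_j=q^{-1/2}\sum_{i=1}^qz_{j,i},\qquad t_j=q^{-1/2}\sum_{i=2q+1}^{3q}z_{j,i}.
$$
With $\kappa=2+4C$, define
$$
g(z)=\frac{\kappa q^2}2\sum_{j=1}^T\sum_{i=1}^{3q-1}(z_{j,i}-z_{j,i+1})^2+\sum_{j=1}^T\psi(t_{j-1},s_j).
$$
The linear forms $s_j,t_j$, $j\ge1$, are orthonormal, and each occurs in at most one $\psi$ term. Thus, for an absolute constant $C'$,
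$$
\|\nabla^2g\|\le C'q^2,\qquad
\|\nabla^2g(z)-\nabla^2g(z')\|\le C'\min\{1,\|z-z'\|\},\qquad
g(0)-\inf g\le C'T. \tag{19}
$$

*A small gradient forces $t_T\ne0$.* Suppose that $\|\nabla g(z)\|\le1/2$ and $|t_{j-1}|\ge1$. The sum of the partial derivatives in block $j$ has absolute value at most $\sqrt{3q}/2<\sqrt q$. The quadratic part contributes zero to this sum, so the sum is at most $\sqrt q\,\partial_s\psi(t_{j-1},s_j)$. Therefore $|s_j|>2$.

Summing only the first $i<3q$ partial derivatives of the block gives
$$
\kappa q^2|z_{j,i}-z_{j,i+1}|\le(1+2C)\sqrt q.
$$
Since $s_j-t_j=q^{-1/2}\sum_{i=1}^q(z_{j,i}-z_{j,i+2q})$, we get $|s_j-t_j|\le2(1+2C)/\kappa=1$. Hence $|t_j|\ge1$. By induction, $|t_T|\ge1$.

*Reaching $t_T\ne0$ takes $qT$ evaluations.* For $k=jq+i$, with $0\le j<T$ and $0\le i<q$, let $E_k$ be the span of the first $3qj+q+i$ coordinate vectors. Let $E_{qT}$ be the whole space. If $z\in E_k$ with $k<qT$, then $t_{j+1}=\dots=t_T=0$. The $\psi$ terms containing these variables have zero gradient, and the quadratic part extends the support by at most one coordinate. Thus $\nabla g(z)\in E_{k+1}$.

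Take $\mathcal M=\mathbb R^{4qT}$, $U_0=0$, and
$$
c(U)=2\varepsilon\sigma\,g(V^TU/\sigma),
$$
where $\sigma>0$ and $V$ has $3qT$ orthonormal columns. Number the algorithm's queries $U^{(0)},U^{(1)},\dots$, counting its output as a final query.

Fix the columns corresponding to $E_0$ arbitrarily. On receiving $U^{(k)}$, choose the additional columns for $E_{k+1}$ orthogonal to all previous columns and to $U^{(0)},\dots,U^{(k)}$. The ambient dimension permits this for every $k<qT$. All later columns are also chosen orthogonal to these queries.

It follows that $V^TU^{(k)}\in E_k$, and the answer to the query depends only on columns already chosen. The answers are therefore consistent with a single matrix $V$. Each of the first $qT$ queries has $t_T=0$, and so has $\|\nabla c\|>\varepsilon$.

*Scaling.* Choose
$$
\sigma=\Big(\frac{2C'\varepsilon}H\Big)^{1/(1+\nu)},\qquad
q=\Big\lfloor\sqrt{\frac{L_1\sigma}{2C'\varepsilon}}\Big\rfloor,\qquad
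T=\Big\lfloor\frac\Gamma{2C'\varepsilon\sigma}\Big\rfloor.
$$
Both integers are positive for small $\varepsilon$. By (19) and $\min\{1,u\}\le u^\nu$, the instance satisfies Assumption 1; condition (8b) is vacuous. Finally, $qT$ is at least an absolute constant times $\Gamma\sqrt{L_1}\,\varepsilon^{-3/2}\sigma^{-1/2}$, which is the stated bound. ∎

For $\nu\le1/2$, we have $(4+3\nu)/(2+2\nu)\ge11/6$. Theorems 1 and 2 then give the exact order $\Theta(\varepsilon^{-(4+3\nu)/(2+2\nu)})$ for deterministic methods. At $\nu=1/2$, this is $\Theta(\varepsilon^{-11/6})$.

## 5. Conclusion

Under a second-order smoothness condition that every FPCA instance satisfies, RMDA lowers the iteration bound of [1] from $O(\varepsilon^{-3})$ to $O(\varepsilon^{-11/6})$. It also improves on the $O(\varepsilon^{-2})$ bound of prox-linear methods, for every compact convex dual set. The rate is optimal when second derivatives are Hölder continuous with exponent $1/2$.

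For Lipschitz second derivatives, the bounds proved here leave a gap between the exponents $7/4$ and $11/6$. The lower bound concerns the general problem class and does not exclude faster methods specific to FPCA. We have not evaluated RMDA numerically.
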